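# A sharp width threshold for the surrogate gradient neural tangent kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with step-like activation functions are usually trained by surrogate gradient learning (SGL), in which backpropagation uses a well-behaved substitute for the derivative. Eilers, Memmesheimer and Goedeke described SGL by an asymmetric neural tangent kernel, the SG-NTK, which stays close to a deterministic limit during training. Their theorem concerns one fixed smooth activation function and proportional widths, and it assumes convergence at initialization. It does not say how wide a network must be when its activation function is close to a step.

We answer this question. For depth $L$, width $n$ and an activation function of steepness $m$, the error of the SG-NTK is at most of order $(m^{L-1}/n)^{1/2}$. This holds for all training times, up to a polylogarithmic factor in $m$, and we prove a matching lower bound. Our theorem allows arbitrary unequal widths and activation functions with kinks, needs no convergence assumption, and has an optimal spectral condition. The proof shows that the distribution of the weights remains comparable to the Gaussian initialization.

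## 1 Introduction

Binary and spiking neurons respond in an all-or-none fashion, so their derivatives are of no use for learning. SGL keeps the steep activation function in the forward pass and uses a broad surrogate derivative in the backward pass (Bengio et al., 2013; Neftci et al., 2019). The resulting updates are in general not the gradient of any loss.

Eilers et al. (2024) extended the neural tangent kernel (NTK) of Jacot et al. (2018) to this setting. Their Theorem 2.4 gives convergence of a generalized NTK at initialization along *some* sequence of widths. Their Theorem 2.5 states that the SG-NTK remains within $O(n^{-1/2})$ of its limit during training. It requires an activation function with Lipschitz derivative, a limit kernel with positive definite symmetrization, and proportional widths, for which convergence at initialization is assumed.

To reach the sign function, they take $\mathrm{erf}_m(z)=\mathrm{erf}(mz)$, send the width to infinity, and only then let $m\to\infty$. The limit kernel stays bounded in $m$, but the constants of the theorem do not. The theorem therefore loses its content for the activation functions that motivate SGL.

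### 1.1 Contribution

We let the steepness $m$ grow with the hidden widths $n_1,\dots,n_{L-1}$. The accuracy of the SG-NTK turns out to be governed by

$$\varepsilon=\Big(\sum_{l=1}^{L-1}\frac{m^{L-l}}{n_l}\Big)^{1/2}.$$

- Theorem 2.1 bounds the error of the generalized NTK at initialization by $O(\varepsilon)$, for arbitrary ratios of the widths and without continuity assumptions.
- Theorem 2.2, our main result, extends this bound to all training times at the cost of a polylogarithmic factor. For a fixed smooth activation function there is no such factor. The network function follows the kernel dynamics with error $O(\varepsilon)$, also at test points.
- Theorem 2.3 treats every Lipschitz activation function on finite time intervals. It implies that our spectral condition is necessary for exponential decay of the loss.
- Theorem 2.4 shows that the order $\varepsilon$ is attained for $\mathrm{erf}_m$. For equal widths, the SG-NTK converges at initialization if and only if $n/m^{L-1}\to\infty$.

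All proofs are in the appendix.

### 1.2 Related work

**The neural tangent kernel.** Convergence at initialization is known for general architectures with proportional widths (Yang, 2020), and with rates for ReLU networks (Arora et al., 2019). Zhou et al. (2026) obtain the rate $n^{-1/2}$, up to logarithms and uniformly over inputs, for a fixed smooth activation function and equal widths. They also treat gradient descent. Constancy during training is usually proved by controlling the Jacobian or Hessian on a ball around the initialization (Lee et al., 2019; Liu et al., 2020), and Eilers et al. follow this route. Remark 2.2 shows that it cannot reach our threshold.

**Surrogate gradient learning.** Blumenfeld et al. (2019) discuss tangent kernels for quantized activations. Eamaz (2026a) derives an asymmetric kernel for straight-through training of fully quantized networks with two hidden layers. He obtains an output error of order $n^{-1/16}$, up to logarithms, and uses diagonal stability to show that the loss decays. Eamaz (2026b) proves that deep networks with rounded activations fit their training data. These works allow true discontinuities, which we do not. They do not address the convergence of the empirical SG-NTK.

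**Flows on Gaussian space.** The formula for the density of a Gaussian measure transported by a flow is classical (Cruzeiro, 1983; Ambrosio and Figalli, 2009). Conditioning a Gaussian matrix on its action on a few vectors is also standard (Bolthausen, 2014; Yang, 2020). Our contribution to the method is a bound on the Gaussian divergence of the SGL vector field that is uniform in $m$, and its use on the whole time axis.

## 2 Theoretical results

### 2.1 Notation and NTK parametrization

Fix $L\ge2$, $n_0$, $n_L$, $\sigma_w>0$ and $\sigma_b\ge0$. The parameters $\theta$ are the matrices $A^{(l)}=(W^{(l)},b^{(l)})\in\mathbb R^{n_l\times(n_{l-1}+1)}$. They are initialized from the standard Gaussian measure $\gamma$. The network function is $f=h^{(L)}$, where

$$u^{(0)}=\Big(\frac{\sigma_w x}{\sqrt{n_0}},\sigma_b\Big),\qquad h^{(l)}=A^{(l)}u^{(l-1)},\qquad u^{(l)}=\Big(\frac{\sigma_w\sigma(h^{(l)})}{\sqrt{n_l}},\sigma_b\Big).$$

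We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the Euclidean, operator, Frobenius and $L^p$ norms.

The quasi-Jacobian $J^{(l),\sigma,\tilde\sigma}$ is the backpropagation formula for the Jacobian of $h^{(l)}$, with $\tilde\sigma$ in place of $\dot\sigma$. The empirical generalized NTK is

$$\hat I^{(l)}(x,x')=J^{(l),\sigma_1,\tilde\sigma_1}(x)\,J^{(l),\sigma_2,\tilde\sigma_2}(x')^\top .$$

Let $h,u$ refer to activation function $\sigma_1$ and input $x$, and let $h',u'$ refer to $\sigma_2$ and $x'$. Let $\hat\Sigma^{(l)}$ be the $2\times2$ Gram matrix of $u^{(l-1)}$ and $u'^{(l-1)}$. Then $\hat I^{(1)}=\hat\Sigma^{(1)}_{12}\,\mathrm{Id}$ and

$$\hat I^{(l+1)}=\hat\Sigma^{(l+1)}_{12}\,\mathrm{Id}+W^{(l+1)}Q^{(l)}W^{(l+1)\top},\qquad Q^{(l)}_{ij}=\frac{\sigma_w^2}{n_l}\,\tilde\sigma_1(h^{(l)}_i)\,\hat I^{(l)}_{ij}\,\tilde\sigma_2(h'^{(l)}_j).\tag{1}$$

The analytic kernels start from $\Sigma^{(1)}=\hat\Sigma^{(1)}$ and $I^{(1)}=\Sigma^{(1)}_{12}$. With $Z\sim\mathcal N(0,\Sigma^{(l)})$ and $\kappa_l=\sigma_w^2\,\mathbb E[\tilde\sigma_1(Z_1)\tilde\sigma_2(Z_2)]$, they satisfy

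$$\Sigma^{(l+1)}_{jk}=\sigma_w^2\,\mathbb E[\sigma_j(Z_j)\sigma_k(Z_k)]+\sigma_b^2,\qquad I^{(l+1)}=\Sigma^{(l+1)}_{12}+\kappa_lI^{(l)}.$$

The SG-NTK is the case $\sigma_1=\sigma_2=\sigma$, $\tilde\sigma_1=\dot\sigma$, $\tilde\sigma_2=\tilde\sigma$.

Let $(\mathcal X,\mathcal Y)$ be the training data, and let $\bar{\mathcal X}\supseteq\mathcal X$ be a finite set of inputs. We abbreviate $\hat I^{(L)}$ by $\hat I$ and $I^{(L)}\otimes\mathrm{Id}_{n_L}$ by $I$. Without arguments, both are evaluated on $\bar{\mathcal X}\times\bar{\mathcal X}$. With residual $r=f(\mathcal X)-\mathcal Y$, SGL for the squared loss and the associated kernel dynamics are

$$\frac{d\theta_t}{dt}=-J^{(L),\sigma,\tilde\sigma}(\mathcal X;\theta_t)^\top r_t,\qquad \frac{d\bar f_t(x)}{dt}=-I(x,\mathcal X)\big(\bar f_t(\mathcal X)-\mathcal Y\big),\quad\bar f_0=f_0.\tag{2}$$

A learning rate would only rescale time.

### 2.2 The joint limit of width and steepness

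**Definition 2.1 (Steepness).** Let $K,m\ge1$. Borel functions $\sigma_1,\sigma_2,\tilde\sigma_1,\tilde\sigma_2$ are *$(K,m)$-admissible* if the following hold.

1. For all $z$, we have $|\sigma_1(z)|,|\sigma_2(z)|,|\tilde\sigma_2(z)|\le K(1+|z|)$, and
$$|\tilde\sigma_1(z)|\le Km(1+|z|),\qquad\int_z^{z+1}|\tilde\sigma_1|\le K(1+|z|).$$
2. For all $x,x'\in\bar{\mathcal X}$ and $l\le L$, the nonzero eigenvalues and the diagonal entries of $\Sigma^{(l)}$ are at least $1/K$.

We call $(\sigma,\tilde\sigma)$ a *$(K,m)$-admissible pair* if $(\sigma,\sigma,\dot\sigma,\tilde\sigma)$ is admissible, $\sigma$ is Lipschitz with $|\dot\sigma|\le Km$, and $\tilde\sigma$ is $K$-Lipschitz and bounded by $K$. Here $\dot\sigma$ is a fixed Borel version of the derivative.

Constants $C,C_0,c>0$ depend only on $K,L,n_0,n_L,\sigma_w,\sigma_b,\bar{\mathcal X},\mathcal Y$ and on any parameters indicated. They never depend on $m$ or on the hidden widths.

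**Remark 2.1 (Examples).** Fixed functions with linear envelopes are covered by $m=1$ and large $K$. For $m=1$, the condition on the diagonal is used only for jumps of $\dot\sigma$ in Theorem 2.2, and can otherwise be dropped.

Now let the vectors $u^{(0)}(x)$, $x\in\bar{\mathcal X}$, be nonzero and pairwise non-parallel, which is automatic if $\sigma_b>0$. For bounded Lipschitz $\tilde\sigma$, the pairs $(\mathrm{erf}_m,\tilde\sigma)$ are then admissible for all large $m$ with a single $K$. Indeed, $\int|\dot{\mathrm{erf}}_m|=2$, and $\Sigma^{(l)}$ converges to its counterpart for the sign function (Eilers et al., 2024, Section D.1). For $x\ne x'$ this limit is invertible by induction, because the signs of a nondegenerate Gaussian pair take all four values.

### 2.3 The generalized NTK at initialization

**Theorem 2.1 (Strengthened version of Theorem 2.4 of Eilers et al.).** For $(K,m)$-admissible functions, hidden widths $n_l\ge m$, inputs $x,x'\in\bar{\mathcal X}$ and all $p\ge1$,

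$$\big\|\hat I^{(L)}_{ij}(x,x')-\delta_{ij}I^{(L)}(x,x')\big\|_p\le Cp^C\varepsilon .$$

For fixed functions, the kernel thus converges at rate $(\min_l n_l)^{-1/2}$ along every sequence of growing hidden widths. In the terminology of Eilers et al., the limit holds strongly. This proves the convergence assumed in their Theorem 2.5.

### 2.4 The SG-NTK during training

Our spectral condition is that some symmetric matrix $M$ satisfies

$$K^{-1}\mathrm{Id}\preceq M\preceq K\,\mathrm{Id},\qquad M\,I(\mathcal X,\mathcal X)+I(\mathcal X,\mathcal X)^\top M\succeq K^{-1}\mathrm{Id}.\tag{S}$$

By Lyapunov's theorem, (S) holds for some $K$ exactly when all eigenvalues of $I(\mathcal X,\mathcal X)$ have positive real part. Let $N=n_1+\dots+n_{L-1}$.

**Theorem 2.2 (Strengthened version of Theorem 2.5 of Eilers et al.).** Let $(\sigma,\tilde\sigma)$ be a $(K,m)$-admissible pair satisfying (S). Suppose that $\dot\sigma$ has at most $K$ jump points and is $Km^K$-Lipschitz on each complementary interval. Put $\ell=2+\log m$ if there are no jumps, and $\ell=2+\log N$ otherwise.

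There is a constant $C_0$, and for every $\delta\in(0,1)$ a constant $C_\delta$, such that the following holds with probability at least $1-\delta$ whenever $\ell^{C_0}\varepsilon\le1/C_\delta$. The solution $\theta_t$ exists for all $t\ge0$ and converges, $|r_t|\le C_\delta e^{-ct}$, and

$$\sup_{t\ge0}\|\hat I_t-I\|_F\le C_\delta\,\ell^{C_0}\varepsilon,\qquad \sup_{t\ge0}\big|f_t(\bar{\mathcal X})-\bar f_t(\bar{\mathcal X})\big|\le C_\delta\,\varepsilon .$$

The theorem of Eilers et al. is the case of $m=1$, no jumps, proportional widths and $M=\mathrm{Id}$. Allowing jumps adds activation functions such as ReLU and hard tanh.

Condition (S) is strictly weaker than theirs. Take $L=2$, $\sigma(z)=z$, $\tilde\sigma=\dot{\mathrm{erf}}$, $\sigma_w=1$ and $\sigma_b=0$. Then $I^{(2)}(x,x')=\langle x,x'\rangle(1+\kappa_1)/n_0$, where $\kappa_1>0$ is a strictly decreasing function of $|x'|$. On two non-parallel inputs this is a positive definite matrix times a positive diagonal matrix, so its eigenvalues are positive. Its symmetrization is indefinite if the two norms differ and the angle between the inputs is small enough.

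On finite time intervals, we need neither (S) nor any regularity of $\dot\sigma$.

**Theorem 2.3 (Transfer from initialization to training).** Let $(\sigma,\tilde\sigma)$ be a $(K,m)$-admissible pair, $T>0$ and $\delta\in(0,1)$. If $\varepsilon\le1/C_{T,\delta}$, there is an event $\Omega$ of probability at least $1-\delta$ on which $\theta_t$ exists up to time $T$ and $\sup_{t\le T}|f_t(\bar{\mathcal X})-\bar f_t(\bar{\mathcal X})|\le C_{T,\delta}\,\varepsilon$. Moreover, for all $t\le T$ and all Borel sets $\mathcal A$,

$$\mathbb P(\Omega\cap\{\theta_t\in\mathcal A\})\le C_{T,\delta}\,\gamma(\mathcal A),\qquad \mathbb E\big[1_\Omega\|\hat I_t-I\|_F^2\big]\le C_{T,\delta}\,\varepsilon^2 .$$

Thus, as $\varepsilon\to0$, every property that the weights have with high probability at initialization also holds with high probability at any fixed training time.

**Corollary 2.1 (Necessity of the spectral condition).** Fix an admissible pair for which the matrix $(\Sigma^{(L)}_{12}(x,x'))_{x,x'\in\mathcal X}$ is invertible. Suppose that $I(\mathcal X,\mathcal X)$ has an eigenvalue with nonpositive real part. Then for every $R>0$, the probability that $|r_t|\le Re^{-t/R}$ for all $t$ tends to zero as the hidden widths tend to infinity.

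**Remark 2.2 (Estimates on a ball do not suffice).** Let $L=2$, $\sigma=\mathrm{erf}_m$, $\tilde\sigma\ge0$ and $\tilde\sigma(0)>0$. Of order $n^{2/3}$ hidden neurons satisfy $|h_i(x)|\le cn^{-1/3}$. Moving their preactivations to zero changes $\theta$ by $O(1)$, and by (1) it raises $\hat I(x,x)$ to at least order $mn^{-1/3}$. For $m\ll n\ll m^3$, the kernel therefore diverges on every ball of fixed radius around the initialization. Our theorems show that training avoids these points.

### 2.5 Sharpness and the sign limit

**Theorem 2.4 (Sharp threshold).** Let $\sigma=\mathrm{erf}_m$, let $\tilde\sigma$ be a fixed bounded Lipschitz function with $\tilde\sigma(0)>0$, and let $u^{(0)}(x)\neq0$. At initialization, put $X=\hat I^{(L)}_{11}(x,x)-I^{(L)}(x,x)$.

1. If $m\ge C$ and all hidden widths are at least $m$, then $\mathbb P(|X|\ge c\varepsilon)\ge c$.
2. Let $m$ and all hidden widths tend to infinity at arbitrary rates. Then $X\to0$ in probability if and only if $n_l/m^{L-l}\to\infty$ for every $1\le l<L$.

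Since the supremum in Theorem 2.2 includes $t=0$, both its kernel bound and the width required for that bound are optimal up to the factor $\ell^{C_0}$.

Let $I_{\rm sign}$ and $\Sigma_{\rm sign}$ be the limits of $I$ and $\Sigma^{(L)}_{12}$ for $\mathrm{erf}_m$ as $m\to\infty$. For inputs as in Remark 2.1, they exist by Eilers et al. (2024, Sections D.1 and E.2).

**Corollary 2.2 (Joint limit).** Let the inputs and $\tilde\sigma$ be as in Remark 2.1, and let all eigenvalues of $I_{\rm sign}(\mathcal X,\mathcal X)$ have positive real part. Take $\sigma=\mathrm{erf}_m$ with $m\to\infty$ and $(\log m)^{C_0}\varepsilon\to0$. Then $\sup_t\|\hat I_t-I_{\rm sign}\|_F\to0$ in probability. The fully trained network converges in distribution on $\bar{\mathcal X}$ to

$$g(x)+I_{\rm sign}(x,\mathcal X)\,I_{\rm sign}(\mathcal X,\mathcal X)^{-1}\big(\mathcal Y-g(\mathcal X)\big),$$

where the coordinates of $g$ are independent centered Gaussian processes with covariance $\Sigma_{\rm sign}$.

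## 3 Conclusion

A surrogate derivative keeps the analytic kernel finite as the activation function steepens, but the empirical kernel still fluctuates. Each layer multiplies the variance of these fluctuations by a factor of order $m$, so layer $l$ needs a width much larger than $m^{L-l}$. Training adds at most a polylogarithmic factor to this requirement.

Our results concern continuous time, fixed depth and fixed data, and we have not determined the best logarithmic factor. Below the threshold the empirical kernel fails to converge. This does not rule out convergence of the network function, and we make no claim about the exact sign function, for which no empirical SG-NTK exists.

## A Estimates at initialization

### A.1 Notation and standard tools

We write $X\prec a$ if $\|X\|_p\le Cp^Ca$ for all $p\ge1$, uniformly in neuron indices. By the inequalities of Hölder and Minkowski, such bounds can be multiplied a bounded number of times and averaged over neurons. The phrase "$X\prec Y$ given $\mathcal G$" means the same bound for conditional norms, with $Y$ being $\mathcal G$-measurable. Together with $Y\prec a$, it implies $X\prec a$.

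We use three standard facts.

**(H) Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $X$ of degree at most $k$ in Gaussian variables satisfies $\|X\|_p\le(p-1)^{k/2}\|X\|_2$ for $p\ge2$.

**(R) Rosenthal's inequality** (Johnson et al., 1985). For independent centered $X_i$ and $p\ge2$,
$$\Big\|\sum X_i\Big\|_p\le Cp\Big[\Big(\sum\mathbb EX_i^2\Big)^{1/2}+\Big(\sum\mathbb E|X_i|^p\Big)^{1/p}\Big].$$
In particular, let $n\ge m$ and let $X_1,\dots,X_n$ be i.i.d. with $\mathbb E|X_i|^p\le(Cp^C)^pm^{p-1}$ for all $p\ge1$. Then $n^{-1}\sum X_i-\mathbb EX_1\prec\sqrt{m/n}$.

**(G) Change of covariance.** Let $\Sigma_0,\Sigma_1$ be $2\times2$ covariance matrices with the same range and nonzero eigenvalues at least $c$. Put $\Sigma_s=(1-s)\Sigma_0+s\Sigma_1$. Differentiating the Gaussian density on the common range gives, for polynomially bounded Borel $\varphi$,
$$|\mathbb E_{\Sigma_1}\varphi-\mathbb E_{\Sigma_0}\varphi|\le C\|\Sigma_1-\Sigma_0\|\sup_{0\le s\le1}\mathbb E_{\Sigma_s}\big[|\varphi(Z)|(1+|Z|^2)\big].$$

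Fix $x,x'$, and let $\mathcal F_l$ be generated by $A^{(1)},\dots,A^{(l)}$. When the layer $l$ is clear, we use the following notation.

- $n=n_l$ and $U=(u^{(l-1)},u'^{(l-1)})$, so that $\hat\Sigma^{(l)}=U^\top U$.
- $\Pi$ is the orthogonal projection onto the column space of $U$, and $\Pi^\perp=\mathrm{Id}-\Pi$.
- $a_i$ is the $i$-th row of $A^{(l)}$, $H_i=U^\top a_i=(h_i,h_i')$, and $z_i=|\Pi a_i|$.
- $d_i=\tilde\sigma_1(h_i)$ and $d_i'=\tilde\sigma_2(h_i')$.
- $\mathcal H_l$ is generated by $\mathcal F_{l-1}$ and all $\Pi a_i$.

Given $\mathcal H_l$, the variables $H_i,z_i,d_i,d'_i$ are fixed, and the $\Pi^\perp a_i$ are independent centered Gaussians. Finally, put

$$\nu_l^2=\sum_{1\le k<l}\frac1{n_k},\qquad e_l^2=\sum_{1\le k<l}\frac{m^{l-k}}{n_k},\qquad G_l=\Big\{\max_{k\le l}\|\hat\Sigma^{(k)}-\Sigma^{(k)}\|\le\frac1{2K}\Big\}.$$

Then $G_l\in\mathcal F_{l-1}$, $\nu_l\le e_l$, $e_{l+1}^2=m(e_l^2+1/n_l)$ and $e_L=\varepsilon$.

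### A.2 Proof of Theorem 2.1

**Lemma A.1.** For arbitrary widths and each fixed $q\ge1$, we have $\|\hat\Sigma^{(l)}-\Sigma^{(l)}\|\prec\nu_l$, $1_{G_l^c}\prec\nu_l^q$ and $|\kappa_l|\le C$. Almost surely on $G_l$, the matrices $\hat\Sigma^{(l)}$ and $\Sigma^{(l)}$ have the same range, and

$$\mathbb E\big[|d_i|^p(1+z_i)^{qp}\,\big|\,\mathcal F_{l-1}\big]\le(Cp^C)^pm^{p-1}\qquad(p\ge1),\tag{3}$$

$$\big|\sigma_w^2\,\mathbb E[d_id_i'\mid\mathcal F_{l-1}]-\kappa_l\big|\le C\|\hat\Sigma^{(l)}-\Sigma^{(l)}\|.\tag{4}$$

*Proof.* We prove the statements on $\hat\Sigma^{(l)}$ and $G_l$ by induction. They are trivial for $l=1$. The bound on the indicator follows from the bound on the covariances, since $1_{G_l^c}\le\sum_{k\le l}(2K\|\hat\Sigma^{(k)}-\Sigma^{(k)}\|)^q$.

Given $\mathcal F_{l-1}$, the $H_i$ are i.i.d. $\mathcal N(0,\hat\Sigma^{(l)})$. By (R) and the linear envelopes, $\hat\Sigma^{(l+1)}$ differs from its conditional mean by $\prec n_l^{-1/2}$. This mean differs from $\Sigma^{(l+1)}$ by $\prec\nu_l$. To see this, use (G) on $G_l$ and $1_{G_l^c}\prec\nu_l$ elsewhere.

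Suppose $\Sigma^{(l+1)}v=0$. Then $\sigma_b(v_1+v_2)=0$, and $v_1\sigma_1(Z_1)+v_2\sigma_2(Z_2)=0$ almost surely under $\mathcal N(0,\Sigma^{(l)})$. On $G_l$ this law is equivalent to $\mathcal N(0,\hat\Sigma^{(l)})$, so $\hat\Sigma^{(l+1)}v=0$ almost surely. On $G_{l+1}$, the matrix $\hat\Sigma^{(l+1)}$ is at least $1/(2K)$ on the range of $\Sigma^{(l+1)}$. Hence the two ranges agree, which completes the induction.

On $G_l$ we have $h_i=|u^{(l-1)}|\eta_1$ with $c\le|u^{(l-1)}|\le C$, and $z_i\le|\eta_1|+|\eta_2|$, for conditionally independent standard normal $\eta_1,\eta_2$. To prove (3), bound $|d_i|^{p-1}$ by $(Km(1+|h_i|))^{p-1}$ and integrate the remaining factor over unit intervals. On $[k,k+1]$, the integral of $|\tilde\sigma_1|$ is at most $K(1+|k|)$, and the density of $h_i$ is at most $Ce^{-ck^2}$. Summing over $k$ gives (3).

The same computation bounds $\mathbb E[|\tilde\sigma_1(Z_1)|(1+|Z|)^3]$ by $C$ for every covariance on the segment from $\Sigma^{(l)}$ to $\hat\Sigma^{(l)}$. This gives $|\kappa_l|\le C$ and, by (G), also (4). ∎

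Define $E^{(l)}_{ij}=\hat I^{(l)}_{ij}-\delta_{ij}I^{(l)}$ and $S_j=n^{-1}\sum_i|d_i|^j(1+z_i)^4$. Let $Y_1=0$ and

$$Y_{l+1}=\big|\hat\Sigma^{(l+1)}_{12}+\operatorname{tr}Q^{(l)}-I^{(l+1)}\big|+\|Q^{(l)}\|_F .$$

**Lemma A.2.** If all hidden widths are at least $m$, then $S_1\prec1$ and $S_2\prec m$ in each hidden layer. For all $l\le L$,

$$E^{(l)}_{ij}\prec(1+z_i)(1+z_j)Y_l\ \text{ given }\mathcal H_l,\qquad Y_l\prec e_l.\tag{5}$$

In particular, $E^{(l)}_{ij}\prec e_l$. If, in at most $k$ prescribed neurons, the factor $d_i$ in (1) is replaced by a function of $h_i$ bounded by $Km$, then $E^{(L)}_{ij}\prec(1+k)^L\varepsilon$.

*Proof.* On $G_l$, the bounds on $S_1$ and $S_2$ follow from (3) and (R), applied to $|d_i|(1+z_i)^4$ and $d_i^2(1+z_i)^4/m$. Off $G_l$, use $S_j\prec m^j$ and $1_{G_l^c}\prec\nu_l^2\le L/m$.

For the first part of (5), let $l\ge2$ and pad $Q=Q^{(l-1)}$ with a zero row and column. By (1),
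$$|E^{(l)}_{ij}|\le Y_l+|a_i^\top Qa_j-\delta_{ij}\operatorname{tr}Q|.$$
Split each row into its $\Pi$ and $\Pi^\perp$ parts, and condition on $\mathcal H_l$. The three terms containing a $\Pi$ part have total $L^2$ norm at most $(z_iz_j+z_i+z_j)\|Q\|$. The fourth has mean $\delta_{ij}\operatorname{tr}(\Pi^\perp Q)$ and variance at most $2\|Q\|_F^2$. Since $|\operatorname{tr}(\Pi Q)|\le2\|Q\|$, the claim follows from (H).

Now assume $Y_l\prec e_l$. Note that $|I^{(l)}|\le C$ and $|d_i'|\le C(1+\|U\|)(1+z_i)$, with $\|U\|\prec1$. By the first part of (5), Minkowski's inequality given $\mathcal H_l$, and the bound on $S_2$,

$$\|Q^{(l)}\|_F^2\le\frac C{n^2}\sum_id_i^2d_i'^2+\frac C{n^2}\sum_{i,j}d_i^2d_j'^2\big(E^{(l)}_{ij}\big)^2\prec\frac mn+me_l^2=e_{l+1}^2 .$$

For the trace, write

$$\operatorname{tr}Q^{(l)}=\hat\kappa_lI^{(l)}+\frac{\sigma_w^2}n\sum_id_id_i'E^{(l)}_{ii},\qquad\hat\kappa_l=\frac{\sigma_w^2}n\sum_id_id_i'.$$

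The second term is $\prec e_l$, by the same conditioning and $S_1\prec1$. On $G_l$, (3), (4) and (R) give $\hat\kappa_l-\kappa_l\prec\sqrt{m/n}+\nu_l$. Off $G_l$, this difference is $\prec m\nu_l^3\le L\nu_l$. With Lemma A.1 we obtain $Y_{l+1}\prec e_{l+1}$.

Modifying $k$ factors leaves the forward pass unchanged. It adds $\prec km^j/n\le km^{j-1}$ to $S_j$, and $\prec km/n\le k\sqrt{m/n}$ to $\hat\kappa_l$. Each induction step therefore loses at most a factor $1+k$. ∎

The case $l=L$ is Theorem 2.1.

### A.3 A Lipschitz majorant of the kernel error

From now on, $(\sigma,\tilde\sigma)$ is an admissible pair. For Lipschitz $\varphi$ and a locally Lipschitz scalar function $h$, the chain rule $\nabla(\varphi\circ h)=\dot\varphi(h)\nabla h$ holds almost everywhere. It does so for every version of $\dot\varphi$, because $\nabla h=0$ almost everywhere on the preimage of a null set.

**Lemma A.3.** In the setting of Theorem 2.2, there is a locally Lipschitz function $F(\theta)\ge\|\hat I-I\|_F$ with the following property. For each fixed $q\ge1$, if $\ell^{C_0}\varepsilon\le1/C_q$, then

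$$\|F\|_{q\ell}\le C_q\ell^{C_0}\varepsilon,\qquad\|\nabla F\|_{q\ell}\le e^{C_q\ell}\varepsilon .$$

*Proof.* It suffices to treat one entry of $\hat I-I$ and then sum over the entries. Note that $\varepsilon\le1$ implies $n_l\ge m$.

**No jumps.** Take $F=|E^{(L)}_{ij}|$. The first bound is Lemma A.2. Write $X\prec_*a$ for $X\prec m^Ca$. We must show that $|\nabla\hat I^{(L)}_{ij}|\prec_*\varepsilon$.

Let $\partial$ be the derivative in the direction of an independent standard Gaussian vector $\theta^*$. Given $\theta$, the variable $\partial X$ is $\mathcal N(0,|\nabla X|^2)$, so it suffices to bound $\partial\hat I^{(L)}_{ij}$. Add the first $l$ layers of $\theta^*$ to $\mathcal F_l$. We prove by induction that, in layer $l$,

$$\|\partial U\|\prec_*1,\qquad\|U^\top\partial U\|\prec_*\varepsilon,\qquad\partial\hat I^{(l)}_{ij}\prec_*\varepsilon.\tag{6}$$

For $l=1$ all three quantities vanish. Assume (6) for some $l<L$. With $+$ denoting the pseudoinverse, $\Pi\,\partial U=U(U^\top U)^+U^\top\partial U$, and $\|U(U^\top U)^+\|\le\sqrt{2K}$ on $G_l$. Since $1_{G_l^c}\prec\varepsilon$, we get $\|\Pi\,\partial U\|\prec_*\varepsilon$. Now

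$$\partial H_i=(\Pi\,\partial U)^\top\Pi a_i+\big[U^\top\partial a_i+(\partial U)^\top\Pi^\perp a_i\big].$$

The first term is $\prec_*\varepsilon$. Given $\mathcal H_l$, the brackets are independent centered Gaussians with covariance $\prec_*1$. Hence $|\partial H_i|\prec_*1$, and

$$\frac1n\sum_i\langle\varphi(H_i),\partial H_i\rangle\prec_*\varepsilon\qquad\text{whenever }|\varphi(z)|\le Cm^C(1+|z|).\tag{7}$$

The bound on $\partial H_i$ gives the first part of (6) in layer $l+1$. The entries of $U^\top\partial U$ in that layer have the form (7), which gives the second part.

By the product rule, Lemma A.2 and (6),
$$\partial\big(d_id_j'\hat I^{(l)}_{ij}\big)-\delta_{ij}I^{(l)}\partial(d_id_i')\prec_*\varepsilon .$$
Here $\partial(d_id'_i)=\langle\varphi(H_i),\partial H_i\rangle$ with $|\varphi|\le Cm^C$. It follows that $\|\partial Q^{(l)}\|_F\prec_*\varepsilon$ and, by (7), that $\operatorname{tr}\partial Q^{(l)}\prec_*\varepsilon$.

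Differentiate (1). Given $\mathcal F_l$, the entry $\partial\hat I^{(l+1)}_{ij}$ is a Gaussian polynomial of degree at most two. Its $L^2$ norm is at most
$$C\big(|\partial\hat\Sigma^{(l+1)}_{12}|+\|Q^{(l)}\|_F+\|\partial Q^{(l)}\|_F+|\operatorname{tr}\partial Q^{(l)}|\big)\prec_*\varepsilon .$$
Now (H) completes the induction.

**Jumps.** Let $\rho=cN^{-2}$. Choose a $\rho^{-1}$-Lipschitz function $\chi$ with values in $[0,1]$ that equals one within distance $\rho$ of the jumps and zero beyond distance $2\rho$. For $s\in[-1,1]^N$, let $E[s]$ be the entry $E^{(L)}_{ij}$ obtained when, in each hidden neuron $\iota$, the factor $d_\iota$ is replaced by

$$(1-\chi(h_\iota))\,\dot\sigma(h_\iota)+s_\iota Km\,\chi(h_\iota).$$

These factors are bounded by $Km$ and are $CN^C$-Lipschitz in $h_\iota$. The true entry corresponds to $s_\iota=\dot\sigma(h_\iota)/(Km)$, and $E[s]$ is affine in each $s_\iota$. Thus $F=\max_{s\in\{\pm1\}^N}|E[s]|$ is a locally Lipschitz majorant.

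The recursion (1) gives the crude bound $F+|\nabla F|\le C(N(1+|\theta|))^C\prec N^C$. As $\varepsilon\ge N^{-1/2}$, this proves the gradient estimate.

Let $\mathcal S$ be the random set of neurons with $\chi(h_\iota)\neq0$. Only these neurons are modified. On $G_l$, given $\mathcal F_{l-1}$, the preactivations of layer $l$ are independent and have bounded densities. So for a prescribed set $\mathcal S_0$ of size $k$, we have $\mathbb P(G_L,\mathcal S=\mathcal S_0)\le(C\rho)^k$. There are at most $(2N)^k$ choices of $\mathcal S_0$ and of signs on it. If the constant in $\rho$ is small, the Cauchy–Schwarz inequality and Lemma A.2 give

$$\mathbb E[1_{G_L}F^p]\le\sum_{k\ge0}(2N)^k(C\rho)^{k/2}\big(Cp^C(1+k)^L\varepsilon\big)^p\le(Cp^C\varepsilon)^p\sum_{k\ge0}2^{-k}(1+k)^{Lp}.$$

Hence $1_{G_L}F\prec\varepsilon$.

Finally, $\mathbb P(G_L^c)\le(Cp^C\varepsilon)^p$ for all $p\ge1$. Optimizing in $p$ gives $\mathbb P(G_L^c)\le\exp(-c\varepsilon^{-c})$ for small $\varepsilon$. Under our assumption, with $C_0$ and $C_q$ large, $c\varepsilon^{-c}$ exceeds any required multiple of $\ell^2$. The crude bound then gives
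$$\|1_{G_L^c}F\|_{q\ell}\le\|F\|_{2q\ell}\,\mathbb P(G_L^c)^{1/(2q\ell)}\le N^{-1/2}\le\varepsilon.\qquad∎$$

### A.4 The Gaussian divergence of the surrogate gradient

For an input $x$ and an output coordinate $i$, put $\alpha=(x,i)$. Let $V_\alpha(\theta)$ be the corresponding row of $J^{(L),\sigma,\tilde\sigma}$. Its block for $A^{(l)}$ is $\beta^{(l)}u^{(l-1)\top}$, where $\beta^{(L)}$ is the $i$-th unit vector and

$$g^{(l)}=\frac{\sigma_w}{\sqrt{n_l}}W^{(l+1)\top}\beta^{(l+1)},\qquad\beta^{(l)}=\tilde\sigma(h^{(l)})\odot g^{(l)}.$$

Here $\odot$ is the entrywise product. The field $V_\alpha$ does not involve $\dot\sigma$ and is locally Lipschitz. Its Gaussian divergence is $\Delta_\alpha=\langle\theta,V_\alpha\rangle-\operatorname{div}V_\alpha$.

**Lemma A.4.** If $\varepsilon\le1$, then $|V_\alpha|\prec1$, and $\|\Delta_\alpha\|_p\le C(\sqrt p+p^C\varepsilon)$ for all $p\ge1$.

*Proof.* **Step 1: an identity.** Since $u^{(l-1)}$ does not depend on $A^{(l)}$, and $\beta^{(l)}$ depends on it only through $h^{(l)}$,

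$$\langle\theta,V_\alpha\rangle=\sum_{l\le L}\langle\beta^{(l)},h^{(l)}\rangle,\qquad\operatorname{div}V_\alpha=\sum_{l<L}|u^{(l-1)}|^2\operatorname{tr}\frac{\partial\beta^{(l)}}{\partial h^{(l)}} .$$

Let $P_{kl}=\partial h^{(k)}/\partial h^{(l)}$, and let $\tilde P_{kl}$ be the same matrix product with $\tilde\sigma$ in place of $\dot\sigma$. Differentiating each factor $\tilde\sigma(h^{(k)})$ of $\beta^{(l)}$ gives

$$\frac{\partial\beta^{(l)}}{\partial h^{(l)}}=\sum_{l\le k<L}\tilde P_{kl}^\top\operatorname{diag}\big(g^{(k)}\odot\dot{\tilde\sigma}(h^{(k)})\big)P_{kl}.$$

Unrolling (1) gives $\hat I^{(k)}(x,x)=\sum_{l\le k}|u^{(l-1)}|^2P_{kl}\tilde P_{kl}^\top$. Therefore

$$\Delta_\alpha=f_i(x)+\sum_{k<L}\langle g^{(k)},\xi^{(k)}\rangle,\qquad\xi^{(k)}_j=\tilde\sigma(h_j^{(k)})h_j^{(k)}-\dot{\tilde\sigma}(h_j^{(k)})\,\hat I^{(k)}_{jj}(x,x).\tag{8}$$

The steep derivative $\dot\sigma$ enters (8) only through the kernels of the hidden layers, which we have already controlled.

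**Step 2: the backward vectors.** Call $X$ *tame* if $|X|\le C+Y$ for some $Y\prec\varepsilon$. Sums and products of boundedly many tame variables are tame. Let $v^{(l)}$ be the unit vector in the direction of $u^{(l)}$, or a fixed unit vector if $u^{(l)}=0$. Then $\zeta^{(l)}=A^{(l)}v^{(l-1)}$ is standard Gaussian, and $h^{(l)}=|u^{(l-1)}|\zeta^{(l)}$. By Lemmas A.1 and A.2, the variables $|u^{(l)}|$, $|\zeta^{(l)}|/\sqrt{n_l}$ and $|\xi^{(l)}|/\sqrt{n_l}$ are tame in every hidden layer.

We claim that $|g^{(l)}|$ is tame and that, for every $\mathcal F_l$-measurable vector $\xi$,

$$|\langle g^{(l)},\xi\rangle|\le\frac{|\xi|}{\sqrt{n_l}}\,X\sum_{k=1}^{L-l}|\eta_k|,\tag{9}$$

where $X$ is tame and the $\eta_k$ are standard normal, not necessarily independent.

For $l=L-1$ this is clear, since $g^{(L-1)}$ is $\sigma_w/\sqrt{n_{L-1}}$ times a standard Gaussian vector independent of $\mathcal F_{L-1}$. For smaller $l$ we argue downwards. Given $\mathcal F_l$, the vector $\beta=\beta^{(l+1)}$ depends on $A=A^{(l+1)}$ only through $\zeta=Av$, where $v=v^{(l)}$. Hence, on an enlarged probability space,

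$$A^\top\beta=\langle\zeta,\beta\rangle\,v+|\beta|\,(\mathrm{Id}-vv^\top)Z,$$

with $Z$ standard Gaussian and independent of $\mathcal F_l$. By induction, $|\beta|\le K|g^{(l+1)}|$ is tame, and (9) applies to $\langle\zeta,\beta\rangle=\langle g^{(l+1)},\tilde\sigma(h^{(l+1)})\odot\zeta\rangle$. The vector $g^{(l)}$ consists of the first $n_l$ coordinates of $\sigma_wA^\top\beta/\sqrt{n_l}$. Taking the scalar product with $(\xi,0)$ proves (9). Taking norms shows that $|g^{(l)}|$ is tame, because $n_l^{-1/2}\le\varepsilon$.

**Step 3: conclusion.** It follows that $|V_\alpha|^2=\sum_l|\beta^{(l)}|^2|u^{(l-1)}|^2$ is tame. By (8), (9) and $f_i(x)=|u^{(L-1)}|\zeta_i^{(L)}$, the variable $|\Delta_\alpha|$ is at most a bounded sum of terms $X|\eta|$, with $X$ tame and $\eta$ standard normal. Each term has $L^p$ norm at most $C\sqrt p+Cp^C\varepsilon$. ∎

## B The SG-NTK during training

### B.1 Change of measure

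SGL is the flow $\Phi_t$ of the locally Lipschitz field $V=-\sum_\alpha r_\alpha V_\alpha$, where $\alpha$ runs over training inputs and output coordinates. It has a unique solution up to an explosion time $\tau_\infty$. Since $\langle\nabla r_\alpha,V_\alpha\rangle$ is a diagonal entry of $\hat I$, almost everywhere

$$D:=\langle\theta,V\rangle-\operatorname{div}V=\operatorname{tr}\hat I(\mathcal X,\mathcal X)-\sum_\alpha r_\alpha\Delta_\alpha.\tag{10}$$

The maps $\Phi_t$ are injective and locally bi-Lipschitz. By Fubini's theorem, almost every trajectory therefore spends zero time in any given null set. Identities valid almost everywhere may thus be integrated along trajectories. In particular, $\frac d{dt}f_t(x)=-\hat I_t(x,\mathcal X)r_t$ for almost every $t$.

**Lemma B.1.** Suppose that $t<\tau_\infty$ and $\int_0^tD(\theta_s)\,ds\le a$ on an event $\Omega_t$. Then for every Borel function $\Psi\ge0$ and every $p\ge1$,

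$$\mathbb E[1_{\Omega_t}\Psi(\theta_t)]\le e^{a/p}\|\Psi\|_{L^p(\gamma)}.$$

*Proof.* Liouville's formula states that $\det\nabla\Phi_t(\theta_0)=\exp\int_0^t\operatorname{div}V(\theta_s)\,ds$. For Lipschitz fields it holds for almost every $\theta_0$ (see Ambrosio and Crippa, 2014, Section 2), and a cutoff extends it to locally Lipschitz fields on $\{t<\tau_\infty\}$.

Let $\phi$ be the density of $\gamma$. Since $\frac d{ds}\log\phi(\theta_s)=-\langle\theta_s,V(\theta_s)\rangle$,
$$\phi(\theta_t)\det\nabla\Phi_t(\theta_0)=\phi(\theta_0)\exp\Big(-\int_0^tD(\theta_s)\,ds\Big).$$
Changing variables and using injectivity, we obtain
$$\mathbb E\Big[1_{t<\tau_\infty}\,e^{-\int_0^tD(\theta_s)ds}\,\Psi(\theta_t)^p\Big]\le\int\Psi^p\,d\gamma .$$
Restrict to $\Omega_t$ and apply Jensen's inequality. ∎

We also need a deterministic comparison. Let $\mathcal J_\tau=\int_0^\tau\|\hat I_t-I\|_F|r_t|\,dt$. The difference $y_t=f_t-\bar f_t$ satisfies $y_0=0$ and
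$$\frac d{dt}y_t(x)=-I(x,\mathcal X)y_t(\mathcal X)-(\hat I_t-I)(x,\mathcal X)r_t .$$
Variation of constants on $\mathcal X$ gives $\int_0^\tau|y_t(\mathcal X)|\,dt\le C\mathcal J_\tau$. Integrating the equation then yields

$$\sup_{t<\tau}|y_t(\bar{\mathcal X})|\le C\mathcal J_\tau.\tag{11}$$

For $\tau\le T$ this holds with $C=C_T$. Under (S), the matrix $e^{-tI(\mathcal X,\mathcal X)}$ decays exponentially, so (11) holds for all $\tau\le\infty$ with a single constant.

### B.2 Proof of Theorem 2.2

Put $\lambda=1/(4K^2)$. As long as $\|\hat I_t-I\|_F\le\lambda$, condition (S) gives $\frac d{dt}r_t^\top Mr_t\le-|r_t|^2/(2K)$. Consequently $|r_t|\le K|r_0|e^{-\lambda t}$ during this time. Also $\operatorname{tr}\hat I_t(\mathcal X,\mathcal X)\le\Lambda$ for a constant $\Lambda\ge1$.

Since $|r_0|\prec1$, we can choose $R=R_\delta$ with $\mathbb P(K|r_0|>R)\le\delta/4$. On this exceptional event set $\tau=0$. Otherwise, let $\tau$ be the minimum of $\tau_\infty$ and the first time at which

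$$F(\theta_t)\ge\lambda\qquad\text{or}\qquad\int_0^t\sum_\alpha|r_\alpha\Delta_\alpha|(\theta_s)\,ds\ge B.$$

Here $F$ is the majorant of Lemma A.3, and $B\ge1$ is chosen below.

For $t<\tau$, we have $|r_t|\le Re^{-\lambda t}$ and, by (10), $\int_0^tD(\theta_s)\,ds\le B+\Lambda t$. The resulting density bound grows exponentially, but a large Hölder exponent makes the growth slower than the decay of the residual. Indeed, $q=B+2\Lambda/\lambda$ satisfies $e^{(B+\Lambda t)/q}\le e^{1+\lambda t/2}$. Lemma B.1 thus gives, for every Borel $\Psi\ge0$,

$$\mathbb E\int_0^\tau|r_t|\,\Psi(\theta_t)\,dt\le\frac{2eR}\lambda\,\|\Psi\|_{L^q(\gamma)}.\tag{12}$$

We apply (12) four times.

**The divergence.** Take $\Psi=\sum_\alpha|\Delta_\alpha|$. By Lemma A.4, the right side of (12) is at most $CR(\sqrt q+q^C\varepsilon)$, with $C$ independent of $B$. Choose $B$ so large that $2CR\sqrt q\le\delta B/4$, and then require $q^C\varepsilon\le1$. By Markov's inequality, $\int_0^\tau\sum_\alpha|r_\alpha\Delta_\alpha|\,dt<B$ with probability at least $1-\delta/4$. From now on $q$ is fixed.

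**The path length.** Take $\Psi=\sum_\alpha|V_\alpha|$. It follows that $(\theta_t)_{t<\tau}$ has finite length almost surely. So the path converges as $t\uparrow\tau$, and $\tau<\infty$ implies $\tau<\tau_\infty$.

**The kernel.** Take $\Psi=\ell F^{\ell-1}|\nabla F|\sum_\alpha|V_\alpha|$, so that $|\frac d{dt}F(\theta_t)^\ell|\le|r_t|\Psi(\theta_t)$. By (12), Hölder's inequality, and Lemmas A.3 and A.4,

$$\mathbb E\sup_{t\le\tau}F(\theta_t)^\ell\le\|F\|_\ell^\ell+C_\delta\,\ell\,\|F\|_{q\ell}^{\ell-1}\,\|\nabla F\|_{2q\ell}\sum_\alpha\|V_\alpha\|_{2q\ell}\le e^{C_\delta\ell}\big(\ell^{C_0}\varepsilon\big)^\ell .$$

After taking the $\ell$-th root, the factor $e^{C_\delta\ell}$ becomes a constant. Hence $\sup_{t\le\tau}F(\theta_t)\le C_\delta\ell^{C_0}\varepsilon$ with probability at least $1-\delta/4$. Under the width assumption, this bound is less than $\lambda$.

**The network function.** Take $\Psi=\|\hat I-I\|_F$. By Theorem 2.1 and Markov's inequality, $\mathcal J_\tau\le C_\delta\varepsilon$ with probability at least $1-\delta/4$.

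Outside the four exceptional events, neither stopping condition is met at $\tau$, and there is no explosion. Hence $\tau=\infty$. The estimates above and (11) give all assertions. ∎

### B.3 Proof of Theorem 2.3

Choose $R_0$ with $\mathbb P(|r_0|>R_0)\le\delta/4$, and put $R=1+R_0e^{T\|I\|}$. Set $\tau=0$ if $|r_0|>R_0$. Otherwise, let $\tau$ be the minimum of $T$, $\tau_\infty$, and the first time at which $|r_t|=R$ or $\int_0^t|D(\theta_s)|\,ds=B$. For $B\ge1$, Lemma B.1 with $p=B$ gives

$$\mathbb E\int_0^\tau\Psi(\theta_t)\,dt\le eT\,\|\Psi\|_{L^B(\gamma)}.$$

For $\Psi=|D|1_{|r|\le R}$, the right side is at most $CTR(\sqrt B+B^C\varepsilon)$, by (10), Theorem 2.1 and Lemma A.4. Take $B$ large and then $\varepsilon$ small. Then $\int_0^\tau|D(\theta_t)|\,dt<B$ with probability at least $1-\delta/4$.

The choice $\Psi=\sum_\alpha|V_\alpha|$ excludes explosion at $\tau$. The choice $\Psi=\|\hat I-I\|_F$ gives $\mathcal J_\tau\le C_{T,\delta}\varepsilon$ with probability at least $1-\delta/4$.

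Let $\Omega$ be the intersection of the three good events. On $\Omega$, (11) gives $|r_\tau|<R$ for small $\varepsilon$, so $\tau=T$. The bound on the network function is (11). The bound on the law of $\theta_t$ is Lemma B.1 with $p=1$, and together with Theorem 2.1 it gives the bound on the kernel. ∎

### B.4 Proofs of the corollaries

Given $\mathcal F_{L-1}$, the coordinates of $f_0(\bar{\mathcal X})$ are independent centered Gaussian vectors with covariances $\hat\Sigma^{(L)}_{12}(x,x')$. By Lemma A.1, in both corollaries $f_0(\bar{\mathcal X})$ converges in distribution to the Gaussian vector with the limiting covariance.

*Corollary 2.1.* Let $w$ be a unit left eigenvector for the given eigenvalue. Then $|w^*(\bar f_T(\mathcal X)-\mathcal Y)|\ge|w^*r_0|$ for every $T$. By Theorem 2.3, the upper limit of the probability in question is at most $\mathbb P(|w^*Z|\le2Re^{-T/R})$, where $Z$ is the nondegenerate Gaussian limit of $r_0$. Let $T\to\infty$. ∎

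*Corollary 2.2.* A matrix $M$ that verifies (S) for $I_{\rm sign}$ also does so for all large $m$, after doubling $K$. By Remark 2.1, Theorem 2.2 then applies with a single $K$, which proves the statement on the kernel. Solving (2) gives
$$\bar f_\infty(x)=f_0(x)+I(x,\mathcal X)I(\mathcal X,\mathcal X)^{-1}\big(\mathcal Y-f_0(\mathcal X)\big).$$
Since $f_\infty-\bar f_\infty\to0$ in probability, Slutsky's lemma completes the proof. ∎

## C Proof of Theorem 2.4

Here $x=x'$, so in layer $l$ we have $\Pi=v^{(l-1)}v^{(l-1)\top}$, with $v^{(l)}$ and $\zeta^{(l)}$ as in Lemma A.4. For large $m$, the assumption $\tilde\sigma(0)>0$ gives $\kappa_l\ge c$ and $I^{(l)}\ge c$. Since $|\mathrm{erf}_m|\le1$,

$$|v^{(l)}_i|\le Cn_l^{-1/2}\quad\text{on }G_{l+1},\text{ for }1\le i\le n_l.\tag{13}$$

### C.1 The lower bound

We first bound three error terms for $Q=Q^{(l)}$, padded with zeros as before. Use (5), (13), $S_1\prec1$, $S_2\prec m$ and $n\ge m$, and apply Minkowski's inequality given $\mathcal H_l$. This yields

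$$1_{G_{l+1}}|Q^\top v^{(l)}|^2\le\frac Cn\sum_j\Big(\sum_i|Q_{ij}|\Big)^2\prec\frac m{n^2}+e_l^2\le\frac{e_{l+1}^2}m,\tag{14}$$

$$\sum_{i\ne j}|Q_{ij}Q_{ji}|\prec e_l^2\le\frac{e_{l+1}^2}m,\qquad 1_{G_{l+1}^c}\|Q\|_F^2\prec\frac{e_{l+1}^2}m.\tag{15}$$

The last bound uses $1_{G_{l+1}^c}\prec1/m$.

We show by induction that $\mathbb E\|Q^{(l)}\|_F^2\ge c\,e_{l+1}^2$ for large $m$. By exchangeability of the neurons,

$$\sigma_w^{-4}\,\mathbb E\|Q^{(l)}\|_F^2=\frac1n\,\mathbb E\big[(d_1d_1'\hat I^{(l)}_{11})^2\big]+\frac{n-1}n\,\mathbb E\big[(d_1d_2'\hat I^{(l)}_{12})^2\big].$$

For the first term, use $(\hat I^{(l)}_{11})^2\ge\frac12(I^{(l)})^2-(E^{(l)}_{11})^2$. We have $\mathbb E[d_1^2d_1'^2]\ge cm$, because $\mathbb P(G_l)\ge\frac12$ and $\tilde\sigma(0)>0$. By (5) and exchangeability, $\mathbb E[(d_1d_1'E^{(l)}_{11})^2]\le C\,\mathbb E[Y_l^2S_2]\le Cme_l^2$. The first term is therefore at least $cm/n-Ce_l^2$. This settles $l=1$, since $e_1=0$.

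For $l\ge2$ we have $\hat I^{(l)}_{12}=a_1^\top Qa_2$ with $Q=Q^{(l-1)}$. On $G_l$,
$$\Gamma_1=\mathbb E[d_1^2a_1a_1^\top\mid\mathcal F_{l-1}]\succeq cm\,\Pi^\perp,\qquad\Gamma_2=\mathbb E[d_2'^2a_2a_2^\top\mid\mathcal F_{l-1}]\succeq c\,\mathrm{Id}.$$
The two rows are independent, so on $G_l$,
$$\mathbb E\big[(d_1d_2'\hat I^{(l)}_{12})^2\,\big|\,\mathcal F_{l-1}\big]=\operatorname{tr}(\Gamma_1Q\Gamma_2Q^\top)\ge cm\big(\|Q\|_F^2-|Q^\top v^{(l-1)}|^2\big).$$
By the induction hypothesis, (14) and (15), the second term is at least $cme_l^2$ for large $m$. Adding the two terms completes the induction.

For a standard Gaussian vector $w$,
$$\operatorname{Var}(w^\top Qw)=\|Q\|_F^2+\operatorname{tr}(Q^2)\ge\|Q\|_F^2-\sum_{i\neq j}|Q_{ij}Q_{ji}|.$$
Apply this to $Q^{(L-1)}$, given $\mathcal F_{L-1}$. With (15) we obtain $\mathbb EX^2\ge c\varepsilon^2$. Theorem 2.1 gives $\mathbb EX^4\le C\varepsilon^4$, and the Paley–Zygmund inequality proves part 1.

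### C.2 Necessity for arbitrary widths

Sufficiency in part 2 follows from Theorem 2.1. Conversely, assume that $X\to0$ in probability. It suffices to show that $n_l/m\to\infty$ for all hidden layers, since part 1 then forces $\varepsilon\to0$.

Let $\mathcal Z$ be generated by $\zeta^{(1)},\dots,\zeta^{(L)}$. It determines the forward pass. Given $\mathcal Z$, the matrices $A^{(l)}(\mathrm{Id}-v^{(l-1)}v^{(l-1)\top})$ are independent centered Gaussians, and $X$ is a polynomial of degree at most $2L$ in them. By (H) and the Paley–Zygmund inequality, $|X|\ge\frac12|\mathbb E[X\mid\mathcal Z]|$ with conditional probability at least $c$. Hence $\mathbb E[X\mid\mathcal Z]\to0$ in probability.

Induction on (1) gives
$$\mathbb E[\hat I^{(l)}\mid\mathcal Z]=\mu_l\,\mathrm{Id}+\omega_l\,\zeta^{(l)}\zeta^{(l)\top}$$
with $\mathcal F_{l-1}$-measurable coefficients. They start from $\mu_1=I^{(1)}$ and $\omega_1=0$. With $\bar Q=\mathbb E[Q^{(l)}\mid\mathcal Z]$, they satisfy
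$$\omega_{l+1}=v^{(l)\top}\bar Qv^{(l)},\qquad\mu_{l+1}=\hat\Sigma^{(l+1)}_{12}+\operatorname{tr}\bar Q-\omega_{l+1}.$$

Lemma A.1 holds for all widths. It shows that $\mathbb P(G_L)\to1$ and, by (3) with $p=1$, that $S_1$ is bounded in probability. By (13), on $G_L$,
$$|\omega_{l+1}|\le CS_1\Big(\frac{|\mu_l|}n+\frac{|\omega_l|}n\sum_j|\zeta_j^{(l)}|\Big),\qquad|\operatorname{tr}\bar Q-\hat\kappa_l\mu_l|\le CS_1|\omega_l|.$$
By induction, $\omega_l\to0$ in probability, $\mu_l$ is bounded in probability, and

$$\mu_{l+1}-I^{(l+1)}=\hat\kappa_l\mu_l-\kappa_lI^{(l)}+o_{\mathbb P}(1).\tag{16}$$

In particular, $\mu_L-I^{(L)}\to0$ in probability.

We now argue downwards. Suppose that $\mu_{l+1}-I^{(l+1)}\to0$ in probability. By (16), $\hat\kappa_l\mu_l\ge c$ with probability tending to one. Assume for a contradiction that $n_l/m$ is bounded along a subsequence. Choose $R$ such that $G_l\cap\{|\mu_l|\le R\}$ eventually has probability at least $\frac12$, and condition on $\mathcal F_{l-1}$ within this event.

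For fixed $s>0$, all preactivations of layer $l$ lie outside $[-s/m,s/m]$ with probability at least $(1-Cs/m)^{n_l}$, which is bounded away from zero. Conditionally on this, the mean of $|\hat\kappa_l|$ is at most $C\int_s^\infty e^{-z^2}dz$ for large $m$. For large $s$, Markov's inequality then gives $|\hat\kappa_l\mu_l|<c$ with probability bounded away from zero. This is a contradiction.

Thus $n_l/m\to\infty$. By (3) and (4), $\hat\kappa_l-\kappa_l\to0$ in probability. Since $\kappa_l\ge c$, (16) gives $\mu_l-I^{(l)}\to0$ in probability, and the downward induction continues. ∎
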